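# A Short Proof of the Wavelet Risk Bound for a Weighted GARCH-Type Model with Uniform Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Abbaszadeh and Emadi stated the bound $Cn^{-2s/(2s+q+3)}$, $0<q<1$, for the mean integrated squared error of a linear wavelet estimator in the model $Z=UY$, where $Y$ has a weighted density and the target lies in a Besov ball $B^s_{p,r}$ with $p\ge2$. We give a short proof which also allows $q=0$ and needs only summable strong mixing coefficients. It applies when $U$ is uniform on $[0,1]$, the weight $w$ is bounded away from zero with bounded derivative, and $\inf(x/w)'>0$. The first and last conditions are missing from the printed statement, and we show that it is false if either is omitted. Without the last condition, the rate still holds in probability, and it holds in mean once the estimated normalizing constant is truncated.

**Keywords:** Density Estimation; GARCH Model; Multiplicative Censoring; Weighted Distribution; Wavelets; Strong Mixing

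## 1. Introduction

Let $Z_1,\dots,Z_n$ be observed from a strictly stationary process of the form

$$Z_i=U_iY_i,\qquad i\in\mathbb Z, \tag{1}$$

with $U_i$ independent of $Y_i$ for each $i$. Every $Y_i$ has the density

$$f_Y(x)=\frac{w(x)f(x)}{\theta},\quad x\in[0,1],\qquad \theta=\int_0^1 w(x)f(x)\,dx. \tag{2}$$

The weight $w$ is known, and the density $f$ on $[0,1]$ is to be estimated. Theorem 3.1 of Abbaszadeh and Emadi [1] bounds the mean integrated squared error (MISE) of a linear wavelet estimator of $f$ under exponential strong mixing.

For uniform $U_i$, Equation (1) is the multiplicative censoring model of [2]. The coefficient estimators used in [1] go back to [3]. Related wavelet results under dependence are in [4] for GARCH-type models and in [5] for weighted densities. For pointwise estimation without a weight, under mixing and with bounded joint densities, see [6].

The proof in [1] treats the coefficients one at a time. It combines a supremum bound and a second moment bound through Davydov's inequality, estimates the variance of the normalizing constant separately, and quotes a lemma on ratios. We use two observations instead.

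- Attaching signs to the basis functions reduces the whole integrated variance to the variance of a single bounded average. This device is due to Rio [7, Section 1.5], who used it for projection estimators from directly observed data. It needs only Ibragimov's covariance inequality for bounded variables [8], whose short proof we include.
- The estimator is an unnormalized estimator divided by its own integral. The error in the denominator is therefore controlled by the error in the numerator.

The resulting argument uses no result of [1] or [3]. It removes the loss $q$ from the rate, weakens the mixing condition, and does not require $Z_1$ to have a bounded density.

The theorem of [1] cannot be proved exactly as printed. Its estimator is designed for uniform noise, although any known noise density is allowed. Moreover, its denominator can come arbitrarily close to zero, which can make the MISE infinite. For uniform noise, we prove the bound for the unmodified estimator when $\inf(x/w)'>0$. If $w'$ is Lipschitz, this condition is also necessary for the bound to hold over the processes allowed in [1]. For all other weights satisfying the bounds of Subsection 2.1, we obtain the same rate in probability, and in mean after truncating the denominator.

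Section 2 fixes the assumptions and the basis, and Section 3 states the results. Section 4 explains why the corrections are needed. All proofs are in Section 5.

## 2. Assumptions and Wavelets

### 2.1. Assumptions

- Each $U_i$ is uniform on $[0,1]$.
- The strong mixing coefficients
$$a_m=\sup\big\{|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)| : E\in\sigma(Z_i,\,i\le0),\ F\in\sigma(Z_i,\,i\ge m)\big\}$$
satisfy $A:=a_0+2\sum_{m\ge1}a_m<\infty$. The exponential decay assumed in [1] implies this.
- The weight is differentiable on $[0,1]$, and for some constants $c_w,C_w>0$,
$$c_w\le w\le C_w,\qquad |w'|\le C_w. \tag{3}$$
In [1] the bound on $w'$ is printed without the absolute value, but it is used in the form (3).

We write $\|\cdot\|$ for the norm of $\mathbb L^2([0,1])$, and integrals without limits are over $[0,1]$.

### 2.2. Wavelets and Besov Balls

As in [1], we take the orthonormal Daubechies basis on the interval [9], with coarsest level $\tau$, scaling functions $\phi_{j,k}$ and wavelets $\psi_{j,k}$, $0\le k<2^j$. The order is large enough for these functions to be continuously differentiable, since the estimator involves their derivatives. For $j\ge\tau$, let $V_j$ be the span of the $\phi_{j,k}$, and let $P_j$ be the orthogonal projection onto $V_j$.

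We need two features of the construction. First, $V_j$ contains the functions $1$ and $x$. Second, $|\phi_{j,k}|\le C2^{j/2}$ and $|\phi'_{j,k}|\le C2^{3j/2}$, and each point lies in a bounded number of supports. Thus

$$\sup_{x\in[0,1]}\sum_k\big(|\phi_{j,k}(x)|+|\phi_{j,k}'(x)|\big)\le C2^{3j/2}. \tag{4}$$

Let $s>0$, $p\ge2$ and $r\ge1$. The coefficients $\beta_{j,k}=\int f\psi_{j,k}$ of a function in the Besov ball $B^s_{p,r}(H)$, as defined in [1], satisfy

$$\Big(\sum_k|\beta_{j,k}|^p\Big)^{1/p}\le C2^{-j(s+1/2-1/p)},\qquad j\ge\tau.$$

Hölder's inequality gives $\sum_k\beta_{j,k}^2\le C2^{-2js}$. For a density $f$ we also have $|\int f\phi_{\tau,k}|\le\sup|\phi_{\tau,k}|$. Summing over levels, every density in the ball satisfies

$$\|f-P_jf\|^2\le C2^{-2js}\quad(j\ge\tau),\qquad \|f\|\le C. \tag{5}$$

## 3. Estimators and Results

For $v\in C^1([0,1])$, put

$$Tv(x)=\Big(\frac{x\,v(x)}{w(x)}\Big)',\qquad L_n(v)=\frac1n\sum_{i=1}^nTv(Z_i),\qquad h(x)=T1(x)=\frac{w(x)-xw'(x)}{w^2(x)}.$$

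Fix $q\in[0,1)$, and define the integer $j_0$ by

$$\tfrac12\,n^{1/(2s+q+3)}<2^{j_0}\le n^{1/(2s+q+3)}. \tag{6}$$

Throughout, $n$ is large enough that $j_0\ge\tau$. We estimate $\mu=1/\theta$, $g=\mu f$ and $f$ by

$$\hat\mu=L_n(1),\qquad \hat g=\sum_kL_n(\phi_{j_0,k})\,\phi_{j_0,k},\qquad \hat f=\frac{\hat g}{\hat\mu}. \tag{7}$$

Then $\hat f$ is exactly the estimator of [1], where $1/\hat\mu$ is denoted by $\hat\theta$. Its loss is taken to be infinite when $\hat\mu=0$. For $\kappa>0$, its truncated version is

$$\hat f_\kappa=\frac{\hat g}{\max(\hat\mu,\kappa)}.$$

**Lemma 3.1.** *Under the assumptions of Subsection 2.1, $\mathbb EL_n(v)=\int vg$ for every $v\in C^1([0,1])$. In particular, $\mathbb E\hat g=P_{j_0}g$ and $\mathbb Eh(Z_1)=\mu$.*

**Proposition 3.1.** *Under the same assumptions, $\mathbb E\|\hat g-P_{j_0}g\|^2\le C2^{3j_0}/n$.*

**Theorem 3.1.** *Let the assumptions of Subsection 2.1 hold, and let $f\in B^s_{p,r}(H)$ with $s>0$, $p\ge2$, $r\ge1$. For $q\in[0,1)$, set $\rho_n=n^{-2s/(2s+q+3)}$.*

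*(a) If $\inf h>0$, then*
$$\mathbb E\|\hat f-f\|^2\le C\rho_n.$$

*(b) With no condition on $h$, for every $\kappa\in(0,\mu]$,*
$$\mathbb E\|\hat f_\kappa-f\|^2\le C\kappa^{-2}\rho_n.$$
*The known value $\kappa=1/C_w$ is always admissible.*

*(c) With no condition on $h$,*
$$\mathbb E\min\big(1,\|\hat f-f\|^2\big)\le C\rho_n.$$
*In particular, $\|\hat f-f\|^2=O_{\mathbb P}(\rho_n)$.*

*The constants depend only on $s,p,r,H,A,c_w,C_w$ and the basis, and in (a) also on $\inf h$.*

For $0<q<1$, part (a) is the bound stated in [1]. The choice $q=0$ gives the faster rate $n^{-2s/(2s+3)}$. The condition $\inf h>0$ holds, for instance, for every nonincreasing or concave weight satisfying (3).

## 4. Role of the Assumptions

The next result is not used in the proof of Theorem 3.1. It shows that the two conditions absent from [1] cannot simply be dropped.

**Proposition 4.1.** *Let $f(x)=2x$, which lies in $V_\tau$ and hence in $B^s_{p,r}(H)$ for $H$ large enough. In each case below, the process is exponentially strongly mixing, $Z_1$ has a bounded density and (3) holds, as required in [1]. The conclusions hold for every $n$ with $j_0\ge\tau$.*

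*(i) If $w=1$, the $U_i$ have density $2u$, and the pairs $(U_i,Y_i)$ are independent, then $\mathbb E\|\hat f-f\|^2\ge4/81$.*

*(ii) If $w(x)=e^{2x}$, the $U_i$ are uniform, and the pairs $(U_i,Y_i)$ are independent, then $\mathbb E\|\hat f-f\|^2=\infty$.*

*(iii) If $w$ satisfies (3), $w'$ is Lipschitz and $\inf h\le0$, then there is a process with uniform $U_i$ and $a_m\le2^{-m}$ for which $\mathbb E\|\hat f-f\|^2=\infty$.*

So, for uniform noise and weights with Lipschitz derivative, Theorem 3.1(a) covers exactly those weights for which the statement of [1] is true. If $w'$ is not Lipschitz and $\inf h\le0$, we claim only parts (b) and (c).

The condition $\inf h>0$ enters [1] tacitly, through the third assertion of its Lemma 3.1. Read as an inequality for all sample values, that assertion bounds the coefficients of $\hat f$ at a fixed level. Taking all $Z_i$ equal to $z$ in Equation (12) below then shows that $z/(w(z)h(z))$ is bounded on $(0,1]$. Since $h(z)\to1/w(0)$ as $z\to0$, it follows that $\inf|h|>0$. Being a derivative, $h$ has the intermediate value property, so $\inf h>0$. Part (a) therefore covers every weight for which that inequality is valid.

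## 5. Proofs

The letters $c$ and $C$ stand for positive constants that may change from line to line. We abbreviate $j=j_0$.

**Proof of Lemma 3.1.** The function $F(x)=xv(x)/w(x)$ is Lipschitz and vanishes at $0$. Hence, for $0<y\le1$,

$$\int_0^1Tv(uy)\,du=\frac{F(y)}{y}=\frac{v(y)}{w(y)}.$$

Integrate this against $f_Y(y)=w(y)g(y)$. ∎

**Proof of Proposition 3.1.** For a vector of signs $\varepsilon\in\{-1,1\}^{2^j}$, let $v_\varepsilon=\sum_k\varepsilon_k\phi_{j,k}$. Averaging over all $\varepsilon$ cancels the covariances between distinct indices $k$. By Lemma 3.1 and orthonormality,

$$\mathbb E\|\hat g-P_jg\|^2=\sum_k\operatorname{Var}L_n(\phi_{j,k})=\operatorname*{average}_{\varepsilon}\ \operatorname{Var}L_n(v_\varepsilon). \tag{8}$$

Fix $\varepsilon$ and put $\xi_i=Tv_\varepsilon(Z_i)$. By (3) and (4), $|\xi_i|\le B:=C2^{3j/2}$. Writing $\xi_i=-B+\int_{-B}^B\mathbf 1\{\xi_i>t\}\,dt$, we get

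$$\operatorname{Cov}(\xi_i,\xi_l)=\int_{-B}^B\!\int_{-B}^B\operatorname{Cov}\big(\mathbf 1\{\xi_i>t\},\mathbf 1\{\xi_l>u\}\big)\,dt\,du\le4B^2a_{|i-l|}.$$

Summing over $i$ and $l$ gives $\operatorname{Var}L_n(v_\varepsilon)\le4AB^2/n$. Insert this in (8). ∎

**Proof of Theorem 3.1.** By (3), $1/C_w\le\mu\le1/c_w$. Proposition 3.1, (5) and (6) give

$$\mathbb E\|\hat g-g\|^2=\mathbb E\|\hat g-P_jg\|^2+\mu^2\|f-P_jf\|^2\le C\Big(\frac{2^{3j}}n+2^{-2js}\Big)\le C\rho_n. \tag{9}$$

Since $L_n$ is linear,

$$\int v\hat g=L_n(v)\qquad\text{for all }v\in V_j. \tag{10}$$

Taking $v=1$ shows that $\hat\mu=\int\hat g$. As $\mu=\int g$, we have $|\hat\mu-\mu|\le\|\hat g-g\|$.

Let $0<\kappa\le\mu$ and $M=\max(\hat\mu,\kappa)$, so that $|M-\mu|\le|\hat\mu-\mu|$. The identity $M(\hat f_\kappa-f)=(\hat g-g)+(\mu-M)f$ now yields

$$\|\hat f_\kappa-f\|\le\kappa^{-1}(1+\|f\|)\,\|\hat g-g\|. \tag{11}$$

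Together with (5) and (9), this proves (b).

For (a), take $\kappa=\inf h$. Both $\mu=\mathbb Eh(Z_1)$ and $\hat\mu=n^{-1}\sum_ih(Z_i)$ are at least $\kappa$. Thus (b) applies, and $\hat f_\kappa=\hat f$.

For (c), take $\kappa=\mu/2$. Either $\hat f=\hat f_\kappa$, or $\|\hat g-g\|\ge|\hat\mu-\mu|>\mu/2$. Hence

$$\min\big(1,\|\hat f-f\|^2\big)\le\|\hat f_\kappa-f\|^2+4\mu^{-2}\|\hat g-g\|^2,$$

and (b) and (9) finish the proof. ∎

**Proof of Proposition 4.1.** Let $e(x)=x$, so that $Te(x)=xh(x)+x/w(x)$. Identity (10) is purely algebraic, and with $v=e$ it gives

$$R:=\int e\hat f=\frac{\sum_iTe(Z_i)}{\sum_ih(Z_i)}. \tag{12}$$

Since $\|e\|\le1$ and $\int ef=2/3$, we have $\|\hat f-f\|\ge|R-2/3|$.

(i) The density of $Z_1$ is $4z\log(1/z)$, which is bounded. Here $R=2n^{-1}\sum_iZ_i$, so $\mathbb ER=2(2/3)^2=8/9$. The MISE is therefore at least $(8/9-2/3)^2=4/81$.

In (ii) and (iii) it suffices to show that $\mathbb ER^2=\infty$. In both cases the density of $Z_1$ is

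$$f_Z(z)=\int_z^1\frac{f_Y(y)}{y}\,dy=\frac2\theta\int_z^1w(y)\,dy,$$

so $c(1-z)\le f_Z(z)\le C$. Consequently, whenever $0<\delta<z_0\le1$,

$$\int_{z_0-\delta}^{z_0}\frac{f_Z(z)}{(z_0-z)^2}\,dz\ge c\int_{z_0-\delta}^{z_0}\frac{dz}{z_0-z}=\infty. \tag{13}$$

(ii) The function $h(x)=(1-2x)e^{-2x}$ is Lipschitz, with $h(0)=1$, $h(1/2)=0$ and $h(1)=-e^{-2}$. Also, $Te(x)=2x(1-x)e^{-2x}$ is positive on $(0,1)$.

The sum $S=\sum_{i\ge2}h(Z_i)$ satisfies $|S|<e^{-2}$ with positive probability, because this happens when $Z_2,\dots,Z_n$ are all close to $1/2$. Condition on values of $Z_2,\dots,Z_n$ with $|S|<e^{-2}$, and choose $z_0\in(0,1)$ with $h(z_0)=-S$. By (12),

$$|R|\ge\frac{Te(Z_1)}{|h(Z_1)-h(z_0)|}\ge\frac{c}{|Z_1-z_0|}$$

for $Z_1$ near $z_0$. By (13), the conditional second moment of $R$ is infinite.

(iii) The function $h$ is Lipschitz and $h(0)>0$, so it has a zero $z_0\in(0,1]$. Let $(U_i,Y_i)$ be the following stationary Markov chain. At each step an independent fair coin is tossed. The pair is either kept or redrawn from the product of the uniform law and $f_Y$. A single redraw among steps $1,\dots,m$ makes the states from time $m$ onward independent of those up to time $0$, so $a_m\le2^{-m}$.

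The event that no redraw occurs at steps $2,\dots,n$ has probability $2^{1-n}$ and is independent of $Z_1$. On this event, (12) becomes

$$R=Z_1+\frac{Z_1}{w(Z_1)h(Z_1)}.$$

Thus $|R|\ge c/|Z_1-z_0|$ for $Z_1$ near $z_0$, and (13) gives $\mathbb ER^2=\infty$. ∎
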